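# Complement Coding Does Not Always Prevent Category Proliferation: Fuzzy ART on Random Inputs in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Complement coding was introduced into Fuzzy Adaptive Resonance Theory (ART) to keep the number of recognition categories from growing without bound. It is shown here that it can fail to do so even for independent uniform inputs. Let learning be fast, let the input dimension be $M\ge4$, and let the inputs be independent, with a common density on the unit cube that is bounded above and away from zero. For every choice parameter $\alpha>0$ and every vigilance $\rho<1$, there is a positive probability that the system never stops creating categories and has of the order of $(\log n)^M$ of them after $n$ inputs. There is also a positive probability that it stops. No useful numerical bound on either probability is obtained. Proliferation is sustained by an uncovered corner of the cube, which exhausts the room that category boxes have for growth, so that no new box can cover it. Clipping the same inputs removes the problem in every dimension. With a suitable clipping margin, the expected final number of categories exceeds the smallest possible number by a factor that is bounded independently of vigilance.

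**Keywords**—Adaptive resonance theory, Fuzzy ART, Complement coding, Category proliferation, Stability, On-line clustering, Multivariate records.

## 1. INTRODUCTION: DOES FUZZY ART STOP CREATING CATEGORIES?

Adaptive Resonance Theory asks how a system can keep learning without destroying what it has learned (Grossberg, 1976). Moore (1989) identified two ways in which an on-line clustering rule can fail. Its prototypes may cycle forever. If cycling is excluded by letting weights move in only one direction, its categories may proliferate instead. Fuzzy ART (Carpenter, Grossberg, & Rosen, 1991) was designed to escape both failures, and it is among the most widely used ART models (Brito da Silva, Elnabarawy, & Wunsch, 2019).

With complement coding, each Fuzzy ART category is a box that can only grow. The Stable Category Learning Theorem of Carpenter et al. shows that each box stabilizes, but it does not bound the number of boxes. The claim that categories do not proliferate was supported by a simulation in which uniform random points of the square were covered by eight rectangles.

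Later analyses treated repeated presentations of a finite list (Huang, Georgiopoulos, & Heileman, 1995), the effect of the choice parameter on search (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996), and the regions from which a box accepts inputs (Anagnostopoulos & Georgiopoulos, 2002). For a related greedy rule, which bounds each side of a box, specially ordered inputs produce arbitrarily many clusters (Dumitrescu & Tóth, 2017). None of these results decides what happens on an endless random stream.

The main result below is that randomness does not protect the system. Take fast learning, $M\ge4$, $\alpha>0$, and $0\le\rho<1$. Let the inputs be independent, with a common density on $[0,1]^M$ bounded between two positive constants. Then, with positive probability, the number $N_n$ of categories after $n$ inputs satisfies

$$c(\log n)^M\le N_n\le C(\log n)^M\quad\text{for all large }n. \tag{1}$$

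In particular, the expected number of categories diverges. "Positive probability" cannot be replaced by "probability one," since the number also stays bounded with positive probability. If the same inputs are clipped before complement coding, the expected final number is finite for every $M\ge1$.

## 2. SLACK AND THE UNCOVERED CORNER

The mechanism can be described informally as follows. Call the difference between the maximum box size and the size of a box its *slack*. When $\alpha>0$, category choice favors small boxes. A box with more slack than its neighbors therefore wins inputs that lie just inside them, and it grows until its advantage is gone. New boxes are thus pulled down to the prevailing slack, and a local shortage of slack spreads through the system.

Near the origin, the region still uncovered at time $t$ resembles $\{a:a_1\cdots a_M<1/t\}$. A box created there starts at a distance of at least about $t^{-1/M}$ from the origin. If the prevailing slack is much smaller than this, the box spends its slack elsewhere before it reaches the origin, and the corner stays uncovered.

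Conversely, an uncovered corner drives the slack down. Boxes that border it lose slack by learning uncovered inputs, and other boxes follow them. At any one site this erosion needs a lucky run of inputs. When $M\ge4$ there are so many sites that one of them is very likely to be lucky each time $t$ doubles. The two effects then sustain each other.

Section 3 summarizes the algorithm and three standard tools. Section 4 relates differences in slack to the rate of learning. Section 5 follows the growth of one new box, and Section 6 counts and locates the boxes. Section 7 proves the erosion estimate, and Section 8 proves eqn (1). Section 9 treats clipped inputs. Section 10 makes comparisons and lists what remains open.

## 3. SUMMARY OF THE ALGORITHM AND PROBABILISTIC TOOLS

**Inputs:** Let $Q=[0,1]^M$, and call its facets *walls*. Inputs $a\in Q$ are independent, with density $f$ satisfying $0<f_-\le f\le f_+<\infty$. Each is presented in the form $(a,1-a)$. They are taken to arrive at the times of a Poisson process of rate one, and $N(t)$ is the number of categories at time $t$. Logarithms are to base 2. The letters $c,C$ denote positive constants that depend only on $M,\alpha,\rho,f_\pm$ and may change from line to line.

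**Categories:** The weight vector $(u_j,1-v_j)$ represents the box $R_j=[u_j,v_j]$. Its *size* $|R_j|$ is the sum of its $M$ side lengths. Let $R_j\oplus a$ be the smallest box containing $R_j$ and $a$. Distances are $\ell_1$ distances, so the distance from $a$ to $R_j$ is $d_j(a)=|R_j\oplus a|-|R_j|$.

**Choice, match, and learning:** Fix $\alpha>0$ and $0\le\rho<1$. The choice functions of category $j$ and of an uncommitted node are

$$T_j(a)=\frac{M-|R_j|-d_j(a)}{\alpha+M-|R_j|},\qquad T_0=\frac{M}{\alpha+2M}. \tag{2}$$

Category $j$ *accepts* $a$ if $|R_j\oplus a|\le M(1-\rho)$ and $T_j(a)\ge T_0$. The accepting category with the largest $T_j$ *learns* $a$, ties going to the smallest index, and its box becomes $R_j\oplus a$. If no category accepts $a$, then $a$ is *novel*, and a new box $\{a\}$ is *born* with *seed* $a$. The supply of nodes is unlimited. This is the fast-learning algorithm of Carpenter et al. (1991).

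**Slack:** Put

$$s=\min\Big\{M(1-\rho),\frac{M^2}{\alpha+M}\Big\}\in(0,M),\qquad \delta_j=s-|R_j|. \tag{3}$$

The condition $T_j\ge T_0$ is equivalent to $(\alpha+M)|R_j|+(\alpha+2M)d_j\le M^2$ (compare Anagnostopoulos & Georgiopoulos, 2002). Hence category $j$ accepts exactly the inputs within a certain distance of $R_j$, and that distance lies between $\delta_j/2$ and $\delta_j$. The slack $\delta_j$ is nonnegative and nonincreasing. A point covered by a box is never novel.

**Comparison:** Let $X$ be a counting process and $A$ its compensator, the time integral of its rate. Alternatively, let $X$ be a sum of successive indicators and $A$ the sum of their conditional probabilities given the past. In both cases $\exp(X-(e-1)A)$ and $\exp((1-e^{-1})A-X)$ are supermartingales. So, with probability at least $1-2e^{-z}$,

$$X\le2A+z\quad\text{and}\quad A\le2X+2z\quad\text{at all times.} \tag{4}$$

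**Time change** (Meyer, 1971; Brown & Nair, 1988): Let finitely many counting processes $X_i$ on a bounded time interval have continuous compensators $A_i$ and no common jumps. Then, on an extension of the probability space, $X_i=\Pi_i(A_i)$, where the $\Pi_i$ are Poisson processes of rate one, independent of each other and of the initial history.

**Coverage:** Let $\theta=1/(10M)$. For large $n$, except with probability $\exp(-cn^\theta)$, every union of at most $(\log n)^{M+1}$ boxes that contains $n$ given independent inputs leaves volume at most $n^{\theta-1}$ uncovered.

This is the usual Occam argument (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987). Round the boxes outward to multiples of $1/n$, which adds volume $o(n^{\theta-1})$. There are at most $\exp(C(\log n)^{M+2})$ rounded unions. One that omits volume at least $n^{\theta-1}/2$ contains all the inputs with probability at most $\exp(-cn^\theta)$.

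## 4. GEOMETRY OF CATEGORY CHOICE

**The level function:** Put $b=\alpha+M-s$, $\Lambda=(\alpha+M)/\alpha$, and $\kappa=1/(2\Lambda)$. Define

$$\phi_j(a)=\frac{\alpha}{1-T_j(a)}-b=\frac{\alpha\delta_j-b\,d_j(a)}{\alpha+d_j(a)},\qquad \Phi=\max\{0,\max_j\phi_j\}. \tag{5}$$

The $\phi_j$ rank categories in the same order as the $T_j$. Each is $\Lambda$-Lipschitz, equals $\delta_j$ on $R_j$, and is smaller elsewhere.

Suppose $\phi_j(a)>0$. Then $\phi_j(a)\le\delta_j-d_j(a)$, since $b\ge\alpha$. Also $T_j(a)>1-\alpha/b\ge T_0$, by eqn (3). Thus $j$ accepts $a$. It follows that if $\Phi(a)>0$, then $a$ is learned by a box attaining the maximum in eqn (5), and this box retains slack at least $\Phi(a)$. In particular, if $0\le h<\delta_j$ and all other boxes have slack at most $h$, then

$$R_j\text{ learns every }a\text{ with }d_j(a)\le\kappa(\delta_j-h). \tag{6}$$

**Differences in level force learning:** Let $G(\eta)$ be the set of inputs that would increase the size of an existing box by at least $\eta>0$. Call $R_j$ *near* a set $S$ if $d_j(a)\le\delta_j$ for some $a\in S$. This means $|R_j\oplus a|\le s$, so a box that is not near $S$ never becomes near $S$. Write $\bar\Phi(S)$ for the Lebesgue average of $\Phi$ over $S$.

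Let $S\subseteq S'\subseteq Q$ be boxes of positive volume that differ only in coordinate $i$. Let $F$ be the $(M-1)$-volume of their common cross-section. If at most $\nu$ category boxes are near $S'$, then

$$|\bar\Phi(S')-\bar\Phi(S)|\le\Lambda\Big(2\eta\nu+\frac{\operatorname{vol}(G(\eta)\cap S')}{F}\Big). \tag{7}$$

To see this, restrict $\Phi$ to a segment crossing $S'$ in direction $i$. At almost every point $a$ where its derivative is nonzero, $\Phi(a)>0$ and the derivative equals that of $\phi_j$ for the learning box $R_j$. This box is near $S'$, and $a_i\notin[u_{ji},v_{ji}]$. Either $a\in G(\eta)$, or $a_i$ lies within $\eta$ of that interval. Points of the second kind have total length at most $2\eta\nu$. The oscillation of $\Phi$ on the segment is at most $\Lambda$ times the total length of both kinds. Averaging over the cross-section gives eqn (7).

**Prescribed boxes:** Let $B_1,\dots,B_N\subseteq Q$ be boxes of positive volume and common size $s-\sigma$, where $\sigma\ge0$. Suppose each contains a point at distance greater than $\sigma$ from all earlier ones. Then, for every $\eta>0$, with positive probability a finite initial list of inputs produces exactly $N$ categories, satisfying

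$$R_j\subseteq B_j,\qquad |B_j|-|R_j|\le\eta. \tag{8}$$

To prove this, decrease $\eta$ until each $B_j$ contains an open set at distance greater than $\sigma+\eta$ from the earlier boxes. Put $\eta_j=2^{j-N}\eta$. Suppose that $R_1,\dots,R_{j-1}$ satisfy eqn (8) with $\eta_{j-1}$ in place of $\eta$. An input in the open set of $B_j$ is novel and starts $R_j$.

While $D=|B_j|-|R_j|$ exceeds $\eta_j$, the slack of $R_j$ exceeds all others by at least $D/2$. Some face of $R_j$ is at least $D/(2M)$ from the corresponding face of $B_j$. Hence $B_j$ contains an open set of points at distance between $\kappa D/(4M)$ and $\kappa D/(2M)$ from $R_j$. By eqn (6), an input there reduces $D$ by a fixed fraction. A bounded number of steps suffices, and each has positive conditional probability.

## 5. GROWTH OF A NEW CATEGORY

In Sections 5–8, $M\ge4$. Put

$$\gamma=\frac{1+\theta}{M},\qquad L(t)=\lceil(\log\log t)^3\rceil. \tag{9}$$

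Then $1/M<\gamma<1/(M-1)$ and $\gamma<0.26$. Let $r$ be the largest power of $1/2$ not exceeding $\kappa s/(16M)$.

Suppose a box $R$ is born at a large time $\tau$ with seed $x$, when all other boxes have slack at most $h\le H=\tau^{-\gamma}$. Call $(\tau,\tau+\tau^{0.6}]$ its *window*, and suppose novel inputs are discarded during the window. Let $u^*$ be the lower corner of $R$ when the window closes. Let $Z$ be the least nonnegative integer such that

$$x_i\le2^Z\max\{u_i^*,H\}\quad\text{for all }i. \tag{10}$$

Write $L=L(\tau)$. Conditionally on the history up to $\tau$, the following hold at the close of the window.

**(G1)** Except with probability $C2^{-c\sqrt L}$, all sides of $R$ are at least $2^{-L}$ and its slack is at most $h+\tau^{-1/2}$.

**(G2)** $\Pr(Z\ge z)\le C2^{-c\sqrt z}$ for all $z\ge0$.

**(G3)** With probability at least $c$, the following holds in every coordinate $i$. The box extends at least $r$ from $x_i$ away from the nearer wall. If $x_i$ is at distance $g\ge H$ from that wall, the box also extends at least $\min\{r,g/2\}$ toward it.

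**Notation:** Let $R=[u,v]$ and $\delta$ be the current box and its slack. Only inputs in $R^+=Q\cap\prod_i[u_i-\delta,v_i+\delta]$ can change $R$.

Put $g_0=(M-s)/(8M)$ and $c_0=\kappa g_0/(4M)$. Call a face of $R$ *free* if it is at least $2g_0$ from the wall it faces. These $2M$ distances sum to at least $M-s$, so some face is free.

The *slab* of a face consists of the points of $Q$ that lie between $c_0\delta$ and $2c_0\delta$ beyond it and within $2c_0\delta$ of $R$ in each other coordinate. Its cross-section is at least $c$ times that of $R^+$. If $\delta\ge2H$, then $R$ learns every input in a slab, by eqn (6).

For $0<\Delta\le\delta$, an input that takes the slack below $\Delta$ lies in the shell $\{\delta-\Delta<d\le\delta\}$, where $d$ is the distance to $R$. The part of the shell with $a_i\notin[u_i,v_i]$ meets each line in direction $i$ in length at most $2\Delta$. All sides of $R^+$ are at least $\delta/M$. Hence

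$$\operatorname{vol}(\text{shell})\le\min\{2M\Delta,\ 2M^2(\Delta/\delta)\operatorname{vol}R^+\}. \tag{11}$$

**Proof of (G1):** Call an input in $R^+$ a *trial*, and suppose $\delta\ge2H$. If side $i$ is shorter than $c_0\delta$, one of the two slabs in coordinate $i$ fills a fraction at least $c$ of $R^+$. So each trial has probability at least $c$ of leaving side $i$ at least $c_0\delta$ long. By eqn (11), it has probability at most $C2^{-n}$ of dividing the slack by more than $2^n$.

Take $n=\lfloor\sqrt{L/2}\rfloor$. Except with probability $M(1-c)^n+Cn2^{-n}$, the slack stays at least $2^{-L/2}s$ during the first $n$ trials, and all sides then exceed $2^{-L}$. These trials arrive at rate at least $c2^{-ML}$.

Next let $y=\delta-h$. An input directly beyond a free face, at distance between $c_0y$ and $2c_0y$, is learned and multiplies $y$ by at most $1-c_0$. While $y>\tau^{-1/2}$, such inputs arrive at rate at least $cy2^{-ML}\ge\tau^{-0.55}$, and $C\log\tau$ of them suffice. The probability that the window is too short for either phase is at most $\exp(-c\tau^{0.05})$.

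**Proof of (G2):** Fix $i$ and put $g=\min\{u_i,g_0\}$. Call an input an *advance* if $a_i<g$ and its other coordinates lie in the corresponding intervals of $R^+$. Only advances can change $g$. They arrive at rate at most $CgF$, where $F$ is the cross-section of $R^+$ perpendicular to direction $i$. Each divides $g$ by more than $2^n$ with probability at most $C2^{-n}$.

While $\delta\ge2H$, inputs that are not advances and that multiply $\delta$ by at most $1-c_0$ arrive at rate at least $c\delta F$. Indeed, if a face in coordinate $i$ is free, use its slab. Otherwise side $i$ is longer than $1/2$, and one may use the part of the slab of any free face on which $a_i\in[u_i,v_i]$.

Suppose $g\ge4H$, and put $\Delta_m=(g/2)(1-c_0)^{-m}$. While $\delta\in(\Delta_m,\Delta_{m+1}]$, the ratio of the first rate to the second is at most $C(1-c_0)^m$. One input of the second kind takes $\delta$ out of this interval. Hence, with probability at least

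$$\prod_{m\ge0}\big(1+C(1-c_0)^m\big)^{-1}\ge c,$$

no advance occurs while $\delta>g/2$. In that case $u_i^*\ge g/2$.

If an advance does occur, repeat the argument with the new $g$, stopping if $g<4H$. Except with probability $(1-c)^n+Cn2^{-n}$, this procedure ends with $g\ge2^{-n^2}g_0x_i$ and $g\le4\max\{u_i^*,H\}$. This holds for every $n$ and $i$, which proves (G2).

**Proof of (G3):** By reflection, assume all $x_i\le1/2$. With probability at least $c$, the next input arrives within unit time and lies in $\prod_i[x_i+r,x_i+2r]$. It is learned, and all sides are then at least $r$.

Number the coordinates with $x_i\ge H$ so that the numbers $g_i=\min\{2r,x_i\}$ are nonincreasing. Put $\Delta_i=(\kappa^{-1}+M+1-i)g_i$. The choice of $r$ ensures $\delta\ge\Delta_1$.

Treat these coordinates in turn. Suppose $\delta\ge\Delta_i$ and $u_i>x_i-g_i/2$. Inputs with $a_i\in[x_i-g_i,x_i-g_i/2]$ and all other coordinates inside $R$ arrive at rate at least $cg_i$. Such an input is learned, by eqn (6). It gives the required extension and leaves slack at least $\Delta_i-g_i\ge\Delta_{i+1}$. By eqn (11), other inputs that take the slack below $\Delta_i$ arrive at rate at most $Cg_i$. So each step succeeds with probability at least $c$. Since $g_i\ge H$, the probability of running out of time tends to zero as $\tau\to\infty$.

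## 6. NUMBER AND LOCATION OF CATEGORIES

**Starting state:** Let $t_0=2^{k_0}$ be large, and put $\zeta=t_0^{-0.9/M}$. Cut each set $Q_i=\{a\in Q:a_i\ge2\zeta\}$ into tiles with sides between $r$ and $2r$. Go through the tiles in order. Whenever a tile is not covered by the boxes already chosen, choose a box of size $s$ that contains it and lies in the same $Q_i$.

Apply eqn (8) with $\sigma=0$ and $\eta=1/t_0$. With positive probability, the state at time $t_0$ has these properties:

- there are at most $C$ boxes, each with sides at least $r/2$ and slack at most $1/t_0$;
- the uncovered volume is at most $Ct_0^{-0.9}$;
- no box meets $[0,\zeta]^M$.

Until eqn (1) is proved, probabilities are conditional on such a state. Constants do not depend on $t_0$.

**The guarded process:** Give each box born after $t_0$ its window. Call a box *mature* if it is an initial box or its window has closed. Let $h(t)$ be the largest slack of a mature box. The *depth* of an input $x$ at time $\tau$ is the least integer $Y\ge0$ with $\tau\prod_ix_i\ge2^{-Y}$. The *mark* of a box born after $t_0$ is $W=\max\{Y,Z\}$, where $Y$ is the depth of its seed.

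A *failure* occurs at time $t\ge t_0$ in any of the following cases.

- **(F1)** A novel input arrives while a window is open.
- **(F2)** The window of a box born at $\tau$ closes, and either $Z>L(\tau)$ or the conclusion of (G1), with $h=h(\tau)$, is false.
- **(F3)** An input has depth greater than $L(t)$ or lies within $t^{-2}$ of a wall.
- **(F4)** $N(t)>C_0(\log t)^M$, where $C_0$ is chosen below.
- **(F5)** $h(t)>t^{-\gamma}$.

In the *guarded process*, novel inputs are discarded while a window is open and after the first failure. Section 5 then applies to every birth, and each window closes before the next birth. If no failure ever occurs, the guarded process is Fuzzy ART itself. The estimates leading to eqn (1) concern the guarded process.

**Counting:** Divide $(0,1)$ into the intervals $[2^{-l-1},2^{-l})$ with $2^{-l}\le r$, their mirror images, and intervals of length $r$ in between. A *cell* is a product of $M$ such intervals. For any fixed set of $m$ cells, integer $w\ge0$, and $z\ge1$, except with probability $Ce^{-z}$,

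$$\#\{\text{boxes born after }t_0\text{ with seed in these cells and }W\ge w\}\le C\big(m2^{-c\sqrt w}+z\big). \tag{12}$$

These constants do not depend on $C_0$.

First take $w=0$. At time $t$, obtain a cell $\Gamma'$ from a cell $\Gamma$ as follows. In each coordinate whose interval is closer than $t^{-\gamma}$ to a wall, halve the distance to that wall. Whenever births are allowed, all boxes have sides at least $2^{-L(t)}>2t^{-\gamma}$. The halving therefore brings no point closer to any box, so it maps novel points to novel points. Hence the birth rate in $\Gamma$ is at most $C$ times that in $\Gamma'$.

Call a birth an *attempt* if its seed lies in $\Gamma'$ for some cell $\Gamma$ of the set that is not yet contained in a box. Each $\Gamma'$ arises from at most $2^M$ cells, and a cell contained in a box has no births. So the birth rate in the set is at most $C$ times the rate of attempts.

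By (G3), each attempt has conditional probability at least $c$ of producing a box that contains $\Gamma$. There can be at most $m$ such successes. Three applications of eqn (4) now bound by $C(m+z)$ the number of attempts, their compensator, and the number of births in the set.

For $w\ge1$, property (G2) and eqn (4) give the required bound for seeds with $Z\ge w$. Every $x\in\Gamma$ has $\prod_ix_i\ge\operatorname{vol}\Gamma$. Thus an input in $\Gamma$ of depth at least $w$ arrives before time $2^{1-w}/\operatorname{vol}\Gamma$. The number of such inputs in the set is Poisson with mean at most $Cm2^{-w}$. This proves eqn (12).

**Location:** Call a box born after $t_0$ *regular* if it causes neither (F2) nor (F3). Let $q\in[t^{-\gamma},1]^M$ and $V=t\prod_iq_i$. Suppose a regular box, born at $\tau\le t$ with seed $x$ and mark $W$, meets $[0,q]$ at any time. Then

$$V\ge2^{-C(W+1)},\qquad |\log(x_i/q_i)|\le C(W+1+\log^+V)\quad\text{for all }i. \tag{13}$$

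Indeed, the slack is at most $2\tau^{-\gamma}$ when the window closes, so $u_i^*\le q_i+2\tau^{-\gamma}$. By eqn (10),

$$x_i\le2^{W+2}\max\{q_i,\tau^{-\gamma}\}\le2^{W+2}q_i(t/\tau)^\gamma. \tag{14}$$

The largest coordinate of $x$ is at least $(2^{-W}/\tau)^{1/M}$. This exceeds $2^{W+2}\tau^{-\gamma}$, because $\gamma>1/M$ and $W\le L(\tau)$. For that coordinate, eqn (14) therefore gives $x_i\le2^{W+2}q_i$. Multiplying over coordinates,

$$2^{-W}\le\tau\prod_ix_i\le2^{M(W+2)}\,V\,(\tau/t)^{1-(M-1)\gamma}.$$

The last exponent is positive. This proves the bound on $V$ and shows that $\log(t/\tau)\le C(W+1+\log^+V)$. Eqn (14) now bounds each $x_i/q_i$ from above. The lower bounds follow from $\prod_i(x_i/q_i)\ge2^{-W}/V$.

**The first four failures are unlikely:** Consider the epoch $[t,2t)$, where $t=2^k\ge t_0$, and put $L=L(t)$. Note that $2^{-c\sqrt L}$ decreases faster than every power of $k$.

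For small $y$, the set $\{\prod_ia_i<y\}$ has volume at most $Cy(\log(1/y))^{M-1}$. So (F3) has probability at most $C(k^{M-1}2^{-L}+1/t)$ in the epoch.

In the absence of (F3), all seeds from times between $t_0$ and $2t$ lie in a fixed set of $Ck^M$ cells. By eqn (12), $C_0$ can be chosen so that (F4) then has probability at most $Ce^{-k}$.

The guarded process has at most $Ck^M$ births in the epoch. By (G1) and (G2), they cause (F2) with probability at most $Ck^M2^{-c\sqrt L}$.

If no failure has occurred by $t$, the uncovered volume is at most $Ct^{-0.9}$, outside an event of probability $C\exp(-ct^\theta)$. For $t=t_0$ this is part of the starting state. For later epochs it is the coverage bound, applied to the inputs of $(t/2,t]$. Windows occupy time at most $Ck^Mt^{0.6}$, so (F1) then has probability at most $Ck^Mt^{-0.3}$.

All these bounds are summable in $k$. Thus the probability that the first failure is of one of the types (F1)–(F4) tends to zero as $t_0\to\infty$.

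## 7. EROSION OF SLACK

Call a time *quiet* if no window is open and no failure has occurred. Let $t=2^k\ge2t_0$, $H=t^{-\gamma}$, and $L=L(t)$. This section proves

$$\Pr\big(\text{no failure up to }2t,\text{ and }h>H/4\text{ at all quiet times in }[t,2t]\big)\le k^{-2}. \tag{15}$$

Let $t^*\le t+t^{0.6}$ be the first time from $t$ on at which no window is open, and put $J=[t^*,t^*+t/L^M]$. At a quiet time in $J$ there are at most $Ck^M$ boxes. Each has slack at most $H$ and sides at least $2^{-L-1}$.

**Sites:** Let $\varepsilon\in(0,1)$ be a constant chosen below, and define $\xi$ by $tH^2\xi^{M-2}=\varepsilon$. For $1\le p\le P=\lfloor\sqrt k\rfloor$, *site* $p$ is the point

$$q=q^{(p)}=\big(H,\ H,\ 2^{pL^2}\xi,\ 2^{-pL^2}\xi,\ \xi,\dots,\xi\big). \tag{16}$$

Thus $t\prod_iq_i=\varepsilon$. The number $\xi$ is a constant multiple of $t^{-(1-2\gamma)/(M-2)}$, and

$$\frac{1-\theta}{M}\le\frac{1-2\gamma}{M-2}<\frac1M.$$

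Since $PL^2=o(k)$, all coordinates of all sites lie between $H$ and $t^{-0.95/M}$.

For $0\le m\le L$, let $n_{p,m}$ be the number of boxes that meet $[0,2^{m+1}q]$ at time $t^*$. No initial box is among them: these regions lie in $[0,\zeta/2]^M$, and initial boxes can grow by at most $1/t_0$.

**Many sites meet few boxes:** Suppose no failure has occurred by $t^*$. By eqn (13), a box of mark $w$ counted in $n_{p,m}$ has $|\log(x_i/q_i)|\le C(m+w+1)$ for all $i$. Its seed thus lies in one of $C(m+w+1)^M$ cells. For $m,w\le L$, these sets of cells are disjoint for different sites.

Apply eqn (12) to their union, with $z=L$, for each pair $(m,w)$. Except with probability $CL^2e^{-L}$,

$$\frac1P\sum_pn_{p,m}\le C\sum_{w\le L}\Big((m+w+1)^M2^{-c\sqrt w}+\frac LP\Big)\le C(m+1)^M. \tag{17}$$

For $m=0$, the first part of eqn (13) restricts the sum to $w\ge c\log(1/\varepsilon)-C$. Fix $\varepsilon$ so small that the average of $n_{p,0}$ is at most $1/4$ for large $k$. By Markov's inequality there is a constant $B$ such that at least $P/2$ sites satisfy

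$$n_{p,0}=0,\qquad n_{p,m}\le\nu_m=B(m+1)^{M+2}\quad(1\le m\le L). \tag{18}$$

Call these sites *sparse*. Which sites are sparse is known at time $t^*$.

**Births at a site:** Apply eqn (13) with $2t$ in place of $t$. There is a constant $C_1$ such that every regular box born by time $2t$ that meets $[0,2^{L+1}q]$ has its seed in

$$U_p=\{x:|\log(x_i/q_i)|\le C_1L\text{ for all }i\}.$$

Let $X_{p,0}$ count the births in $U_p$ during $J$.

Consider the boxes $[0,y]\subseteq Q$ whose sides are powers of 2 and whose volume is at least $2^{-M}L/t$. Except with probability $Ck^Me^{-cL}$, each receives an input during $(t/2,t]$. Then every $x\in U_p$ with $t\prod_ix_i\ge L$ lies coordinatewise above one of these inputs. At time $t^*$, the box containing that input has sides at least $2^{-L}\ge\max_ix_i$, so it also contains $x$.

The rest of $U_p$ has volume at most $CL^M/t$, as is seen by integrating first over $x_1$. Since $J$ has length $t/L^M$, the compensator of $X_{p,0}$ is at most a constant $C_2$.

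From now on, condition on a history up to $t^*$ that has no failure, has at least $P/2$ sparse sites, and has this covering property.

**The chain at a site:** Put $D=\prod_{i\ge3}[q_i/2,q_i]$ and

$$S_m=[0,2^{\lceil m/2\rceil}H]\times[0,2^{\lfloor m/2\rfloor}H]\times D\qquad(0\le m\le L).$$

The boxes $S_{m-1}$ and $S_m$ differ in one coordinate. Their common cross-section $F_m=2^{\lfloor m/2\rfloor}H\operatorname{vol}D$ satisfies

$$HF_m\ge c\,2^{m/2}/t. \tag{19}$$

A box of slack at most $H$ that is near $S_m$ meets $[0,2^{m+1}q]$. Consider a sparse site at a quiet time in $J$ when $X_{p,0}$ is still zero. The boxes near $S_m$ are then among the $n_{p,m}$ boxes counted at $t^*$. In particular, $\Phi=0$ on $S_0$.

If also $\bar\Phi(S_L)>H/8$, there is a least $m\ge1$ with

$$\bar\Phi(S_m)-\bar\Phi(S_{m-1})>\frac{H}{16m^2}.$$

In this situation, call the site *active with index $m$*. Put $\eta_m=H/(64\Lambda m^2\nu_m)$. By eqns (7) and (19),

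$$\operatorname{vol}(G(\eta_m)\cap S_m)\ge\frac{c\,2^{m/2}}{m^2t}. \tag{20}$$

Let $X_{p,m}$ count the inputs that fall in $G(\eta_m)\cap S_m$ while the site is active with index $m$. All conditions are evaluated just before the input arrives. Each such input removes slack at least $\eta_m$ from one of at most $\nu_m$ fixed boxes. Hence

$$X_{p,m}\le K_m=\nu_mH/\eta_m\le Cm^{2M+6}. \tag{21}$$

If the site is active for at least half of $J$, then some index $m$ is in use for at least a fraction $1/(4m^2)$ of $J$. By eqn (20), the compensator of $X_{p,m}$ then reaches

$$\lambda_m=\frac{c\,2^{m/2}}{m^4L^M}. \tag{22}$$

**Some site is lucky:** The processes $X_{p,m}$, for sparse $p$ and $0\le m\le L$, have no common jumps. Different sites are separated in the third coordinate. A site has only one index at a time, and inputs in $G(\eta_m)$ are not novel.

The time change theorem therefore represents these processes by independent Poisson processes $\Pi_{p,m}$. Call a sparse site *lucky* if

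$$\Pi_{p,0}(C_2)=0\quad\text{and}\quad\Pi_{p,m}(\lambda_m)>K_m\quad(1\le m\le L).$$

A lucky site has no birth in $U_p$ during $J$. By eqns (21) and (22), it is active for less than half of $J$.

For $m\ge C\log L$, one has $\lambda_m\ge2^{m/4}\ge2K_m$. The conditions with these indices hold together with probability at least $1/2$. For each of the remaining $O(\log L)$ indices, $\lambda_m\ge cL^{-M}$ and $K_m\le(\log L)^C$. Since $\log L=O(\log\log k)$, a sparse site is lucky with probability at least

$$\exp\big(-(\log L)^C\big)\ge k^{-1/4}.$$

By independence, some site is lucky except with probability $\exp(-ck^{1/4})$.

**From one site to the whole cube:** Consider a quiet time in $J$ at which $h>H/4$, but $\bar\Phi(S_L)\le H/8$ at some site. A box $R$ of slack $h$ has $\bar\Phi(R)>H/4$.

Pass from $S_L$ to $Q$ by extending coordinates $1,\dots,M$ in turn. Then pass from $Q$ to $R$ by shrinking them in turn. All $2M$ cross-sections are at least $F_L$, and one step changes $\bar\Phi$ by at least $H/(16M)$. With $\eta=cH/k^M$ and $c$ small, eqns (7) and (19) give

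$$\operatorname{vol}G(\eta)\ge c\,2^{L/2}/t.$$

At most $Ck^{2M}$ inputs can fall in $G(\eta)$ at quiet times of $J$, since the total slack available to mature boxes is at most $Ck^MH$. By eqn (4), except with probability $2e^{-k}$, the times under consideration have total length at most $Ck^{2M}2^{-L/2}t=o(t/L^M)$. Windows also occupy time $o(t/L^M)$.

Now suppose that the event in eqn (15) occurs, and that none of the exceptional events above does. Fix a lucky site. Every time in $J$ lies in a window, or is a time at which this site is active, or is a time of the kind just considered. These three sets are together too short to fill $J$, a contradiction. The exceptional probabilities sum to less than $k^{-2}$, which proves eqn (15).

## 8. CATEGORY PROLIFERATION WITH COMPLEMENT CODING

**The fifth failure is unlikely:** Until a failure occurs, $h$ can increase only when a window closes. Unless (F2) occurs then, its new value is at most $h(\tau)+\tau^{-1/2}$, where $\tau$ is the birth time.

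Suppose $h\le H/4$ at a quiet time in $[t,2t]$, where $t=2^k$. From then until $4t$, in the absence of other failures,

$$h\le H/4+Ck^Mt^{-1/2}<H/2<(4t)^{-\gamma}.$$

The same estimate, starting from slack $1/t_0$, excludes (F5) up to time $4t_0$. By eqn (15) and Section 6, the probability of any failure tends to zero as $t_0\to\infty$. Fix $t_0$ so that it is less than $1/2$. When there is no failure, the upper bound $N(t)\le C_0(\log t)^M$ holds for all $t\ge t_0$.

**The lower bound:** For large $k$, consider the points $y=(2^{-l_1},\dots,2^{-l_M})$ with integers

$$\frac{k}{M(1+\theta)}\le l_i\le\frac kM.$$

There are at least $ck^M$ of them. Put $t_y=1/\prod_iy_i$. Then $2t_0\le t_y\le2^k$ and $y_i\ge t_y^{-\gamma}$.

The cell $\prod_i[y_i/2,y_i)$ receives an input during $(t_y/2,t_y]$ with probability at least $c$, independently for different $y$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely at least $c_1k^M$ of these cells do so for all large $k$, where $c_1>0$ is a constant.

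If there is no failure, each such input belongs to a regular box that is born by time $t_y$ and meets $[0,y]$. By eqn (13) with $V=1$, a box of mark $w$ accounts for at most $C(w+1)^M$ of the points $y$.

The seeds of these boxes lie in a fixed set of $Ck^M$ cells. Apply eqn (12) with $z=L=L(2^k)$, and then the Borel–Cantelli lemma. For all large $k$, boxes of mark at least $w_0$ account for at most

$$C\sum_{w_0\le w\le L}(w+1)^M\big(k^M2^{-c\sqrt w}+L\big)\le c_1k^M/2$$

points, provided $w_0$ is a large enough constant. The remaining points require at least $ck^M$ boxes. Thus $N(2^k)\ge ck^M$.

The starting state has positive probability, and the arrival time of input $n$ is almost surely asymptotic to $n$. Hence eqn (1) holds with positive probability.

**Category creation can also stop:** Cover $Q$ by boxes $B_1,\dots,B_N$ of size $s$, each containing a point outside the earlier ones. Choose them tile by tile as in Section 6, and generically, so that no two parallel faces have the same coordinate other than 0 or 1.

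Move inward, by a small $\sigma>0$, one face of each box that does not lie in a wall. The order of the face coordinates is unchanged, so the boxes still cover $Q$. For small $\sigma$ they also satisfy the hypothesis of eqn (8). With positive probability, the system therefore reaches a state with $N$ boxes, all slacks at least $\sigma$, and uncovered volume at most $C\eta$.

Let $D_n$ be the distance from the $n$th subsequent input to the nearest box, set to zero after the first novel input. If the smallest slack is $m>\Lambda D_n$, then $\Phi\ge m-\Lambda D_n>0$ at that input. By Section 4, no box is born and the smallest slack remains at least $m-\Lambda D_n$. So no further box is ever born if $\Lambda\sum_nD_n<\sigma$.

If the uncovered volume is $v$, the next input is uncovered with probability at most $Cv$, and it lies within $Cv^{1/M}$ of a box. The coverage bound therefore gives

$$\mathbb E\sum_nD_n\le C\sum_{n\ge1}\min\{\eta,n^{\theta-1}\}^{1+1/M}.$$

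Since $(1-\theta)(1+1/M)>1$, the right side tends to zero with $\eta$. By Markov's inequality, no further birth occurs with positive probability.

The results of Sections 4–8 give the following theorem.

**THEOREM (Category Proliferation):** *Let $M\ge4$, $\alpha>0$, and $0\le\rho<1$. Let a Fuzzy ART system with complement coding, fast learning, and unlimited nodes receive independent inputs whose common density on $[0,1]^M$ is bounded between two positive constants. There are constants $c,C>0$ such that, with positive probability,*

$$c(\log n)^M\le N_n\le C(\log n)^M\quad\text{for all large }n.$$

*The event that $N_n$ stays bounded also has positive probability.*

## 9. FUZZY ART WITH CLIPPED INPUTS

The corner can stay uncovered because inputs never lie on a wall. This suggests a change in preprocessing. Fix a margin $0<\omega<1/2$. Before complement coding, replace each component $a_i$ by

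$$\min\Big\{1,\max\Big\{0,\frac{a_i-\omega}{1-2\omega}\Big\}\Big\}. \tag{23}$$

Let $M\ge1$. Tile $Q$ by cubes of side $\ell=1/\lceil8\Lambda M/s\rceil$. For a tile $[u,v]$, put

$$E^-=Q\cap\prod_i[u_i-\ell,u_i],\qquad E^+=Q\cap\prod_i[v_i,v_i+\ell].$$

A box that meets both sets contains the tile. Each set has probability at least $f_-\min\{\omega,(1-2\omega)\ell\}^M$, even if the tile touches a wall.

Suppose a box is born at a point $x$ of the tile. Let $U$ be the set of points within distance $2s$ of $x$. Its probability is at most $f_+(4s+2\omega)^M$. So the next two inputs in $U$ fall in $E^-$ and $E^+$, respectively, with probability at least

$$p_0=\left(\frac{f_-\min\{\omega,(1-2\omega)\ell\}^M}{f_+(4s+2\omega)^M}\right)^2. \tag{24}$$

In that case the new box learns both. Since $x$ was novel, all older boxes had $\phi_j(x)\le0$. A box that learns, or is born at, an input outside $U$ is farther than $s$ from $x$, so it too has $\phi_j(x)\le0$. The two inputs are within $2M\ell$ of $x$. At each of them in turn, every other box therefore has $\phi_j\le2\Lambda M\ell\le s/4$. The new box has $\phi\ge s-2M\ell-2\Lambda M\ell\ge s/2$, so it wins.

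Thus each birth in a tile is the last one there with conditional probability at least $p_0$. The final number $N_\infty$ of categories satisfies $\mathbb EN_\infty\le\ell^{-M}/p_0$. If $\omega=\min\{s,1\}/4$, then $\omega/s$ and $\ell/s$ are bounded above and below independently of $\rho$, and so is $p_0$. Finally, a box of size at most $s$ has volume at most $(s/M)^M$. This proves the second theorem.

**THEOREM (Finite Category Learning with Clipping):** *Let $M\ge1$, $\alpha>0$, and $0\le\rho<1$. Let independent inputs with a common density on $[0,1]^M$ between $f_->0$ and $f_+<\infty$ be clipped by eqn (23), with any margin $0<\omega<1/2$. Then Fuzzy ART with complement coding and fast learning has $\mathbb EN_\infty<\infty$. If $\omega=\min\{s,1\}/4$, then*

$$\mathbb EN_\infty\le Cs^{-M},$$

*where $C$ depends only on $M$, $\alpha$, and $f_\pm$. Every cover of the cube by boxes of size at most $s$ has at least $M^Ms^{-M}$ members.*

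## 10. STABILITY, RECORDS, AND OPEN CASES

The Category Proliferation Theorem is consistent with the Stable Category Learning Theorem. Every box converges, while the number of boxes need not. The proliferation also differs from that described by Moore (1989), in which weight vectors decay toward zero. Here every weight vector keeps norm at least $M-s$, and it is the competition among categories that uses up their slack.

The order $(\log n)^M$ is that of the number of Pareto records among $n$ uniform points, that is, of points with no earlier point below them in every coordinate (see Fill & Naiman, 2019). The picture of a thin frontier near $\prod_ia_i=1/t$ comes from that subject. Records alone do not force proliferation, because one box with enough slack could learn all the records near a corner. Section 7 shows how the system can permanently deprive itself of such a box.

Several questions remain open. The proof passes through a special starting state, and the probability it provides may be extremely small. It concerns exact real inputs, since a finite input set yields finitely many categories. Eqn (16) uses two coordinates to make cross-sections grow and two more to supply many sites. Thus dimensions $M\le3$, including the original simulation in the square, are not settled for unclipped inputs. Every fixed $\alpha>0$ is covered, however small, but the exact limit $\alpha=0$ and slow recoding are not.
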